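# Optimal Rates of Aggregation: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Tsybakov's theorem on the optimal rates of model selection, convex and linear aggregation. All three lower bounds come from one hypercube and a comparison of two hypotheses, without packing lemmas or Fano-type inequalities. The upper bounds for model selection and for convex aggregation of large dictionaries come from one estimator, an average of $m$ functions, which is analysed by exchanging one of its terms. The constants are explicit.

## 1 Introduction

Suppose that we observe $(X_1,Y_1),\dots,(X_n,Y_n)$ with

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1}$$

The $X_i$ are i.i.d. with law $P^X$ on a Borel set $\mathcal X\subset\mathbf R^d$. The errors $\xi_i$ are i.i.d., centered and independent of the design. We write $P_f$ and $E_f$ for the law of the sample and its expectation, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L_2(P^X)$. An estimator $T_n$ has risk $R(T_n,f)=E_f\|T_n-f\|^2$. The unknown $f$ belongs to

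$$\mathcal F_0=\{f:\ |f|\le L\quad P^X\text{-a.e.}\},$$

where $L>0$ is also unknown.

A *dictionary* is a list of $M\ge2$ given functions $f_1,\dots,f_M$. The goal is to estimate $f$ almost as well as the best element of a set $\mathcal H$ built from the dictionary. Nemirovski (2000) distinguishes three cases.

**Problem (L).** $\mathcal H$ is the linear span of $f_1,\dots,f_M$.

**Problem (C).** $\mathcal H=\{\sum_j\lambda_jf_j:\lambda_j\ge0,\ \sum_j\lambda_j\le1\}$, the convex hull of $0,f_1,\dots,f_M$.

**Problem (MS).** $\mathcal H=\{f_1,\dots,f_M\}$.

Building on Juditsky and Nemirovski (2000) and on work of Catoni and of Yang, Tsybakov (2003) proved that the optimal rates for these problems are

$$\psi_n^{\mathbf L}=\frac Mn,\qquad
\psi_n^{\mathbf C}=\begin{cases}M/n,& M\le\sqrt n,\\[2pt] \sqrt{\frac1n\log\big(1+\frac M{\sqrt n}\big)},& M>\sqrt n,\end{cases}\qquad
\psi_n^{\mathbf{MS}}=\frac{\log M}n. \tag{2}$$

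His proof imports five results. The lower bounds use a Fano-type lemma, the Varshamov–Gilbert bound and a packing lemma for sparse vectors. The upper bounds use the oracle inequality for progressive mixtures (Catoni (2004)) and Maurey's approximation argument.

Later treatments of such lower bounds keep the sparse packing (Bunea, Tsybakov and Wegkamp (2007), Rigollet and Hütter (2023)) or replace it by a stronger Fano inequality (Duchi and Wainwright (2013)). For the upper bound in (MS), exponential weights admit short analyses (Juditsky, Rigollet and Tsybakov (2008) and, for bounded losses, Høgsgaard, Rebeschini and Wegel (2026)), but the temperature must be tuned to a known bound on the functions. Other proofs for (MS) and (C) use empirical process theory (Lecué (2013), Lecué and Rigollet (2014), Liang, Rakhlin and Sridharan (2015)).

The proof below uses none of these tools. It needs only the inequalities of Jensen and Bessel, together with two observations.

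1. The convex hull of $k2^b$ suitable bounded functions contains a hypercube of dimension $kb$. The logarithms in (2) then enter through the dimension of a cube, and it suffices to test one sign at a time.
2. For a suitable quadratic criterion on $m$-tuples of functions, the cost of replacing one term is affine in that term. Averaging gives an inequality that solves (MS) when $m=2$, and (C) when $m$ is of order $1/\psi_n^{\mathbf C}$.

Both observations have antecedents. The hypercube method is due to Assouad (1983). Cubes of dimension about $\log_2M$ are used for aggregation by Lecué (2007), Audibert (2009) and Wegel et al. (2026). Our division into $k$ blocks parallels Littlestone's (1988) lower bound on the VC dimension of sparse disjunctions.

Our criterion is that of $Q$-aggregation (Audibert (2004), Rigollet (2012)), with parameter $1/(m+1)$, restricted to the grid used by Tsybakov (2003). Optimal aggregates with two terms appear in Audibert (2007), Dai, Rigollet and Zhang (2012), and Kanade, Rebeschini and Vaškevičius (2022). The plan of deducing a risk bound from a deterministic inequality of Pythagorean type comes from Liang, Rakhlin and Sridharan (2015). Here the estimator takes finitely many values, so a sum of exponential moments replaces symmetrization and contraction.

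The steps that we have not found in the literature are the use of the cube (5) to obtain all of (2), and Lemma 2. The upper bound for (L) was already elementary, and we keep its original proof.

## 2 Definition and lower bounds

For each problem, the worst-case excess risk of an estimator is

$$\mathcal E(T_n)=\sup_{f\in\mathcal F_0}\Big[R(T_n,f)-\inf_{g\in\mathcal H}\|g-f\|^2\Big].$$

Call a dictionary *admissible* if it lies in $\mathcal F_0$ for (MS) and (C), and in $L_2(P^X)$ for (L). Tsybakov's definition then reads as follows.

**Definition 1.** *A sequence $\psi_n>0$ is an **optimal rate of aggregation** if there are constants $0<c\le C<\infty$, independent of $n$ and $M$, such that for each $n$:*

- *every admissible dictionary has an estimator $\tilde f_n$ with $\mathcal E(\tilde f_n)\le C\psi_n$;*
- *for some admissible dictionary, every estimator $T_n$ has $\mathcal E(T_n)\ge c\psi_n$.*

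We use the assumptions of the original theorem.

**(A1)** The errors have law $\mathcal N(0,\sigma^2)$ with $0<\sigma<\infty$.

**(A2)** On some cube $S\subset\mathcal X$, the law $P^X$ has a Lebesgue density bounded away from $0$ and $\infty$. We put $p=P^X(S)>0$.

**(A3)** $\log M\le c_0n$ for a constant $c_0$.

**(A4)** $M\le c_0n$ for a constant $c_0$.

We first prove the form of Assouad's bound that we need.

**Lemma 1.** *Assume (A1). Let $h_1,\dots,h_N$ be orthogonal functions with $\|h_r\|^2=\delta^2$, where $0<\delta^2\le\sigma^2/n$. Put $g_\omega=\sum_r\omega_rh_r$ for $\omega\in\{-1,1\}^N$. Then every estimator satisfies*

$$\max_\omega R(T_n,g_\omega)\ge e^{-3/2}N\delta^2 .$$

*Proof.* Let $t_r=(T_n,h_r)/\delta^2$, with $t_r=0$ if $\|T_n\|=\infty$. By Bessel's inequality,

$$\|T_n-g_\omega\|^2\ge\delta^2\sum_{r=1}^N(t_r-\omega_r)^2. \tag{3}$$

Fix $r$ and all the signs except $\omega_r$, and set $g=\sum_{s\ne r}\omega_sh_s$. The density of $P_{g\pm h_r}$ with respect to $P_g$ is $e^{\pm Z-V/2}$, where

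$$Z=\frac1{\sigma^2}\sum_{i=1}^n(Y_i-g(X_i))h_r(X_i),\qquad V=\frac1{\sigma^2}\sum_{i=1}^nh_r^2(X_i).$$

We have $E_gZ^2=E_gV=n\delta^2/\sigma^2\le1$. Since $(t-1)^2+(t+1)^2\ge2$, Jensen's inequality gives

$$\tfrac12E_{g+h_r}(t_r-1)^2+\tfrac12E_{g-h_r}(t_r+1)^2\ge E_ge^{-|Z|-V/2}\ge e^{-3/2}.$$

The lemma follows by taking expectations in (3) and averaging over $\omega$. ∎

**Theorem 1.** *Assume (A1) and (A2). For each of the three problems, and all $n\ge1$ and $M\ge2$, there is a dictionary in $\mathcal F_0$ for which every estimator satisfies*

$$\mathcal E(T_n)\ge\frac p{14}\min(L^2,\sigma^2)\min(1,\psi_n),$$

*where $\psi_n$ is the corresponding rate in (2).*

*Proof.* Fix integers $k,b\ge1$. Conditionally on $X_1\in S$, the first coordinate of $X_1$ has a continuous distribution function. Applying this function to the first coordinate defines a map $U:S\to[0,1]$ that is uniformly distributed under $P^X(\cdot\mid S)$. For $1\le q\le b$ and $1\le l\le k$, put

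$$S_q=\{x\in S:\lceil bU(x)\rceil=q\},\qquad e_{ql}(x)=\begin{cases}(-1)^{\lfloor2^lbU(x)\rfloor},&x\in S_q,\\0,&x\notin S_q.\end{cases} \tag{4}$$

The cells $S_q$ are disjoint and have mass $p/b$. On each cell, the binary digits of the fractional part of $bU$ are independent fair bits. Hence the $e_{ql}$ are orthogonal and $\|e_{ql}\|^2=p/b$.

Let $a=\min(L/k,\ \sigma\sqrt{b/n})$. Define a cube $\mathcal C$ and blocks $\mathcal B_1,\dots,\mathcal B_k$ by letting the signs vary freely in

$$\mathcal C=\Big\{a\sum_{l=1}^k\sum_{q=1}^b\pm e_{ql}\Big\},\qquad \mathcal B_l=\Big\{ka\sum_{q=1}^b\pm e_{ql}\Big\}. \tag{5}$$

Each block consists of $2^b$ functions bounded by $ka\le L$. Each element of $\mathcal C$ is an average of $k$ functions, one from each block. In particular $\mathcal C\subset\mathcal F_0$.

Suppose that the dictionary is chosen so that $\mathcal C\subset\mathcal H$. Then the excess risk equals the risk for $f\in\mathcal C$. Lemma 1 applies to the $kb$ functions $ae_{ql}$, with $\delta^2=a^2p/b\le\sigma^2/n$, and yields

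$$\mathcal E(T_n)\ge e^{-3/2}pka^2\ge e^{-3/2}p\min(L^2,\sigma^2)\,\rho,\qquad\text{where }\ \rho=\min\Big(\frac1k,\frac{kb}n\Big).$$

As $3e^{3/2}<14$, it remains to choose $k$, $b$ and the dictionary so that $\mathcal C\subset\mathcal H$ and $\rho\ge\frac13\min(1,\psi_n)$. A dictionary with fewer than $M$ elements is completed by arbitrary members of $\mathcal F_0$.

*Problem (L).* Take $k=1$, $b=M$ and the dictionary $\{ae_{q1}:q\le M\}$. Then $\rho=\min(1,M/n)$.

*Problem (MS).* Take $k=1$, $b=\lfloor\log_2M\rfloor$ and the dictionary $\mathcal B_1=\mathcal C$. Then $\rho=\min(1,b/n)$ and $b\ge\frac12\log M$.

*Problem (C).* Take the dictionary $\mathcal B_1\cup\dots\cup\mathcal B_k$. This is allowed if $k2^b\le M$, which holds in both cases below.

- If $M<2\sqrt n$, let $b=1$ and $k=\lfloor M/2\rfloor\le\sqrt n$. Then $\rho=k/n\ge M/(3n)$. Moreover $M/n\ge\psi_n^{\mathbf C}$, because $\log(1+x)\le x^2$ for $x\ge1$.
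- If $M\ge2\sqrt n$, let $b=\lfloor\log_2(M/\sqrt n)\rfloor$ and $k=\max(1,\lfloor\sqrt{n/b}\rfloor)\le\sqrt n$. Then $\rho\ge\frac12\min(1,\sqrt{b/n})$. Moreover $\sqrt{b/n}\ge\psi_n^{\mathbf C}/\sqrt2$, because $1+M/\sqrt n\le1+2^{b+1}\le e^{2b}$. Since $2\sqrt2<3$, the proof is complete. ∎

## 3 Attaining the lower bounds

For Problem (L), the estimator and its analysis are those of Tsybakov (2003). Take an orthonormal basis $\varphi_1,\dots,\varphi_{M'}$, $M'\le M$, of the span of the dictionary in $L_2(P^X)$, and set

$$\tilde f_n^{\mathbf L}=\sum_{j=1}^{M'}\hat\theta_j\varphi_j,\qquad\hat\theta_j=\frac1n\sum_{i=1}^nY_i\varphi_j(X_i).$$

**Theorem 2.** *If $E\xi_1^2\le\sigma^2$, then for every dictionary in $L_2(P^X)$ we have $\mathcal E(\tilde f_n^{\mathbf L})\le(\sigma^2+L^2)M/n$ in Problem (L), and hence also in Problem (C).*

*Proof.* The coefficient $\hat\theta_j$ has mean $(f,\varphi_j)$ and variance at most $E_f[Y_1^2\varphi_j^2(X_1)]/n\le(\sigma^2+L^2)/n$. By Pythagoras' theorem, the excess risk over the span is the sum of these variances. ∎

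This leaves Problem (MS), and Problem (C) for $M>\sqrt n$. We treat them with the same estimator.

Let $(u,v)_n=\frac1n\sum_iu_iv_i$ on $\mathbf R^n$, with norm $\|\cdot\|_n$. In these expressions $Y$ stands for $(Y_1,\dots,Y_n)$, and a function stands for its vector of values at $X_1,\dots,X_n$. Put $\mathcal A=\{0,f_1,\dots,f_M\}$. For an integer $m\ge1$, let $(g_1,\dots,g_m)\in\mathcal A^m$ minimize

$$\Big\|\sum_{l=1}^m(g_l-Y)\Big\|_n^2+\sum_{l=1}^m\|g_l-Y\|_n^2, \tag{6}$$

with ties broken in a fixed order, and define

$$\tilde f_{n,m}=\frac1m\sum_{l=1}^mg_l .$$

Counting multisets shows that $\tilde f_{n,m}$ takes values in a fixed set of at most $\binom{M+m}m$ functions.

**Lemma 2.** *For every sample and every $g\in\mathcal A$,*

$$(Y-\tilde f_{n,m},\ g-\tilde f_{n,m})_n\le\frac{\|g-\tilde f_{n,m}\|_n^2}{m+1}. \tag{7}$$

*Proof.* Put $r_l=g_l-Y$, $s=\sum_lr_l$ and $r=g-Y$. Replacing $g_l$ by $g$ cannot decrease (6), so

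$$0\le\|s+r-r_l\|_n^2-\|s\|_n^2+\|r\|_n^2-\|r_l\|_n^2=2(s+r,\ g-g_l)_n .$$

Averaging over $l$ gives $(s+r,\ g-\tilde f_{n,m})_n\ge0$. This is (7), since $s+r=(g-\tilde f_{n,m})-(m+1)(Y-\tilde f_{n,m})$. ∎

A standard exponential moment computation turns such an inequality into a risk bound. Set $C_0=6\sigma^2+75L^2$.

**Lemma 3.** *Assume (A1), and fix $f,g\in\mathcal F_0$ and $\varepsilon\ge0$. Let $\tilde f$ be an estimator with values in a fixed finite set $\mathcal G\subset\mathcal F_0$ such that, almost surely,*

$$(Y-\tilde f,\ g-\tilde f)_n\le\tfrac13\|g-\tilde f\|_n^2+\varepsilon. \tag{8}$$

*Then*

$$R(\tilde f,f)\le\|g-f\|^2+2\varepsilon+C_0\frac{\log\operatorname{card}(\mathcal G)}n .$$

*Proof.* Let $\eta=1/C_0$. For a fixed $h\in\mathcal G$, put

$$\Delta(h)=\|h-f\|^2-\|g-f\|^2,\qquad u=g-h,\qquad v=\tfrac13g+\tfrac23h-f.$$

Then $|u|,|v|\le2L$ and $2(u,v)=-\Delta(h)-\frac13\|u\|^2$. Consider the i.i.d. variables

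$$W_i(h)=\tfrac23u^2(X_i)-2u(X_i)\big(Y_i-h(X_i)\big)=2u(X_i)\big(v(X_i)-\xi_i\big).$$

Integrating out the Gaussian error gives $E_fe^{\eta W_1(h)}=E_fe^{z(X_1)}$, where $z=2\eta u\,(v+\eta\sigma^2u)$. As $\eta\sigma^2\le1/6$, we have $|z|\le5L\eta|u|\le1$, and therefore $e^z\le1+z+z^2$. It follows that

$$E_fe^{\eta W_1(h)}\le1-\eta\Delta(h)-\tfrac\eta3\|u\|^2+\eta^2(2\sigma^2+25L^2)\|u\|^2=1-\eta\Delta(h)\le e^{-\eta\Delta(h)}.$$

Condition (8) says that $\sum_iW_i(\tilde f)\ge-2n\varepsilon$. Hence, by independence,

$$E_fe^{n\eta(\Delta(\tilde f)-2\varepsilon)}\le\sum_{h\in\mathcal G}E_f\exp\Big(n\eta\Delta(h)+\eta\sum_{i=1}^nW_i(h)\Big)\le\operatorname{card}(\mathcal G).$$

Jensen's inequality completes the proof. ∎

**Theorem 3.** *Assume (A1). For all $n\ge1$, $M\ge2$ and $f_1,\dots,f_M\in\mathcal F_0$:*

*(i) in Problem (MS), $\ \mathcal E(\tilde f_{n,2})\le3C_0\,\psi_n^{\mathbf{MS}}$;*

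*(ii) in Problem (C) with $M>\sqrt n$ and $m=\lceil1/\psi_n^{\mathbf C}\rceil$, $\ \mathcal E(\tilde f_{n,m})\le8(L^2+C_0)\,\psi_n^{\mathbf C}$.*

*Proof.* (i) For $m=2$ and $g=f_j$, inequality (7) is (8) with $\varepsilon=0$. Apply Lemma 3 and note that $\binom{M+2}2\le M^3$.

(ii) For $g\in\mathcal A$, the left side of (7) is almost surely at most $4L^2/m$. It is affine in $g$, so the same bound holds on the convex hull $\mathcal H$ of $\mathcal A$. Thus (8) holds for every $g\in\mathcal H$ with $\varepsilon=4L^2/m$. Since $\binom{M+m}m\le(M+m)^m/m!\le e^m(1+M/m)^m$, Lemma 3 gives

$$\mathcal E(\tilde f_{n,m})\le\frac{8L^2}m+\frac{C_0m}n\Big[1+\log\Big(1+\frac Mm\Big)\Big]. \tag{9}$$

Write $\psi=\psi_n^{\mathbf C}$ and $\ell=n\psi^2=\log(1+M/\sqrt n)>1/2$. The risk never exceeds $4L^2$, so we may assume $\psi\le1$. Then $1/\psi\le m\le2/\psi$, and

$$1+\frac Mm\le1+\frac M{\sqrt n}\sqrt\ell\le e^\ell\max(1,\sqrt\ell)\le e^{2\ell}.$$

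The bracket in (9) is therefore at most $4\ell=4n\psi^2$, and the right side of (9) is at most $8L^2\psi+8C_0\psi$. ∎

None of the estimators depends on $L$ or $\sigma$. As in the original proof, only $\tilde f_n^{\mathbf L}$ uses $P^X$. We can now conclude.

**Corollary 1** (Tsybakov (2003)). *Assume (A1) and (A2). Under (A3), $\psi_n^{\mathbf{MS}}$ and $\psi_n^{\mathbf C}$ are optimal rates for Problems (MS) and (C). Under (A4), $\psi_n^{\mathbf L}$ is an optimal rate for Problem (L).*

*Proof.* Theorems 2 and 3 give the upper bounds. Under (A3) we have $\psi_n^{\mathbf{MS}}\le c_0$, and also $\psi_n^{\mathbf C}\le\max(1,\sqrt{2c_0})$ because $\log(1+M)\le2\log M$. Under (A4) we have $\psi_n^{\mathbf L}\le c_0$. In each case $\min(1,\psi_n)\ge\psi_n/(1+c_0)$, so Theorem 1 gives the matching lower bound. ∎
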